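\documentclass{article}
\usepackage[preprint]{neurips_2026}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Sparse Table and a Few Slicers Capture Almost All of a Non-degenerate Mini-batch Optimal Transport Plan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min-sliced transport plans reuse a learned slicer across mini-batches, whereas exact optimal transport (OT) is solved anew on each batch. We ask what the exact plans of independent batches have in common, and prove a structure theorem for arbitrary distributions and nonnegative costs, with no dependence on dimension. For each $\delta\in(0,1/4)$ there is $\eta>0$ such that the following holds for all large batch sizes $B$. Before the batch is drawn, one can fix a table of pairs, with $B^\delta$ entries per batch point on average, and at most $B^\delta$ measurable slicers. In expectation, all but $B^{1-\eta}$ optimal pairs are then either in the table or sorted by some slicer into a common bucket of expected size at most $B^{1/2+\delta}$. The count is restricted to non-degenerate batches: their costs are at most $2^{B^\eta}$, and their best matching wins by at least $2^{-B^\eta}$. Neither the table nor the slicers can be dropped, and the exponent $1/2$ is optimal. This theorem asserts existence only. For exchangeable tasks with unique optima that differ in at most $r$ points, we also give explicit slicers, computed from the dual potentials of solved tasks.
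\end{abstract}

\section{Introduction}

Many learning pipelines solve an optimal transport (OT) problem at every iteration. Flow matching and unpaired translation, for example, repeatedly draw $B$ source points and $B$ target points, match them, and discard the matching \cite{fatras,tong}. Sliced plans make this step cheap: they sort both samples by a scalar function, the \emph{slicer}, and pair points of equal rank \cite{mahey,chapel}.

Liu et al.\ \cite{liu} proposed to learn a slicer once and reuse it. They show that the minimizers of a smoothed min-sliced transport plan (min-STP) objective are qualitatively stable under perturbations of the marginals, and they bound the mini-batch error of that loss. They also point out that, among the methods they compare, only min-STP carries structure from one batch to the next. Their theorems compare sliced plans with other sliced plans. This leaves open the question behind the proposal: \emph{what structure do the exact plans of different batches share, and can slicers express it?}

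Two examples suggest an answer. On the line, the partner of a point fluctuates over about $\sqrt B$ ranks. No short list predicts it, but sorting locates it within a window. For independent random costs, sorting is useless, but the partner is one of a few cheap neighbors, which can be stored in a table. One might expect a third behavior, in which each point has many plausible partners and the graph of plausible pairs has no small dense clusters. Neither a table nor a slicer would then help.

We prove that, for non-degenerate batches, the third behavior does not occur. Up to a vanishing fraction of its pairs, the exact plan is covered by one sparse table and the windows of a few slicers. This holds whatever the cost, the distributions and the dimension, and even when different batches share no points.

\paragraph{Earlier work.}
D\'iaz Mart\'in et al.\ \cite{sandwich} show that a Kantorovich--Rubinstein potential is an exact slicer for $W_1$ between one fixed pair of measures. The averaged mini-batch plan is studied in \cite{fatras}, and its convergence to the population plan is quantified for the semidiscrete quadratic problem in \cite{boite,jeon}. Our result does not need the batch to be large enough for such convergence. Learned potentials and pruning rules are used for repeated instances in \cite{dinitz,alabi,truong}. Where these come with guarantees, the guarantees depend on how predictable the instances are. Stochastic matching sparsifiers \cite{behnezhad,ahmadian} approximately preserve the optimal \emph{value}, whereas we describe the optimal \emph{pairs}. In that respect our question is closer to the covering problem of Goemans and Vondr\'ak \cite{gv} for spanning trees of random subgraphs. We know of no earlier decomposition into a table and slicers.

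Our proof borrows four tools: the pinning lemma \cite{montanari,rt}, the passage from global to local correlation \cite{brs}, the link between large eigenspaces and small dense sets \cite{abs}, and Marton's coupling inequality \cite{marton,bg}. The new step uses them to bound the optimal potentials from below with few bits, and then compares three coupled batches.

\noindent{\bf Contributions.}
\begin{enumerate}[itemsep=0.2em,topsep=0pt,leftmargin=12pt]
\item For non-degenerate batches, $B^\delta$ table entries per point and $B^\delta$ slicers of width $B^{1/2+\delta}$ capture all but $B^{1-\eta}$ optimal pairs in expectation (Theorem~\ref{thm:main}).
\item Both ingredients are necessary, and the exponent $1/2$ cannot be lowered (Proposition~\ref{prop:sharp}).
\item For exchangeable tasks with unique optima that differ in at most $r$ points, $m$ solved tasks yield explicit slicers and $O(m^2rB)$ candidate pairs that miss $O(B/m+r)$ optimal pairs in expectation (Theorem~\ref{thm:drift}).
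\end{enumerate}

\section{Preliminaries}

Let $\X$ and $\Y$ be disjoint standard Borel spaces, for instance two copies of $\R^d$, with probability measures $\mu$ and $\nu$. Let $c:\X\times\Y\to[0,\infty)$ be measurable.

\begin{definition}\textbf{Mini-batch.}
A batch $S$ consists of two independent lists $(x_1,\dots,x_B)$ and $(y_1,\dots,y_B)$. Each list is either i.i.d.\ from its measure or drawn without replacement from a finite dataset on which its measure is uniform. For $A\subseteq\X$, $V\subseteq\Y$ and $H\subseteq\X\times\Y$, define the \emph{sizes}
\[
|A|=B\mu(A),\qquad |V|=B\nu(V),\qquad |A\cup V|=|A|+|V|,\qquad |H|=B^2(\mu\otimes\nu)(H).
\]
\end{definition}

A size is thus an expected number of batch points or batch pairs. We write $\#$ for cardinality.

\begin{definition}\textbf{Non-degenerate batch.}
A batch is $K$-\emph{regular} if its $B^2$ costs are at most $K$ and one perfect matching has total cost at least $1/K$ below that of every other. In that case $M(S)$ denotes this matching. Otherwise we set $M(S)=\emptyset$.
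\end{definition}

\subsection{Slicers and Sliced Plans}

\begin{definition}\textbf{Slicer of width $w$.}
A slicer is a measurable map $f:\X\cup\Y\to\R$. It has width $w$ if it takes finitely many values and each level set that meets both $\X$ and $\Y$ has size at most $w$. We call these level sets its \emph{buckets}.
\end{definition}

The sliced transport plan of $f$ sorts the two lists separately by $f$, breaking ties arbitrarily, and pairs equal ranks. Unlike the slicers in the analysis of \cite{liu}, ours need not be Lipschitz, and they may treat sources and targets differently.

\section{Method and Theoretical Results}

\subsection{Transferability across Mini-batches}

\begin{theorem}\label{thm:main}
Let $0<\delta<1/4$ and $\eta=\frac{\delta^2}{3200}\left(\frac{\delta}{200}\right)^{\lceil4/\delta\rceil}$. There is $B_0$, depending only on $\delta$, such that the following holds for $B\ge B_0$ and $K=2^{B^\eta}$. For every $\mu,\nu,c$ there exist
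\begin{itemize}[noitemsep,topsep=0pt]
\item a measurable table $\T\subseteq\X\times\Y$ with $|\T|\le B^{1+\delta}$, and
\item slicers $f_1,\dots,f_\ell$ of width $B^{1/2+\delta}$, with $\ell\le B^\delta$,
\end{itemize}
none of which depends on the batch, with the following properties.
\begin{enumerate}
\item The optimal matchings of $K$-regular batches satisfy
\[
\E\,\#\big\{(x,y)\in M(S):\ (x,y)\notin\T\ \text{ and }\ f_j(x)\ne f_j(y)\text{ for all }j\big\}\le B^{1-\eta}.
\]
\item Suppose also that all atoms of $\mu$ and $\nu$ have mass at most $1/B$. Then, with probability at least $1-1/B$, whenever batch points satisfy $f_j(x)=f_j(y)$, the point $y$ is within $3B^{1/2+\delta}$ ranks of the partner of $x$ in the sliced transport plan of $f_j$.
\end{enumerate}
\end{theorem}

For almost every point, the exact partner is therefore a stored neighbor or lies close to a sliced partner. The buckets may contain $B^{3/2+2\delta}$ pairs of the batch, but none of these pairs has to be stored. They are determined by $B^\delta$ numbers per point and are found by sorting.

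\begin{proof}[Proof sketch]
We build random functions $a,b$ that bound the optimal potentials from below at most batch points. The table consists of the pairs on which $(a,b)$ is not strictly feasible with high probability. An information bound shows that there are few such pairs.

Now take a region of size $n\gg\sqrt B$ that carries many optimal pairs outside the table. If the kernel of these pairs has many large singular values, the region contains a smaller dense region. If it has few, then $a$ and $b$ can be described on the region with about $B^\delta$ bits. Any batch can be made to follow an independently drawn description by changing about $B^{1/2+\delta/2}$ points.

The optimal matchings of two batches modified in this way differ along that many alternating paths, and the difference of their potentials is monotone on each path. Strict feasibility forces a definite drop at many points of the region, so this difference must spread the region over many slabs. A third batch shows that many optimal pairs stay within neighboring slabs. We again obtain a smaller dense region. Iterating gives the buckets. The full proof is in Appendix~\ref{app:main}.
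\end{proof}

\subsection{Explicit Slicers under Small Drift}

When tasks share most of their points, the slicers can be written down and no margin is needed. In this subsection $\X,\Y$ are finite. A \emph{task} is a set of $B$ sources and $B$ targets with a unique optimal matching. For each task $S_i$, with matching $M_i$, choose by a fixed rule potentials such that
\[
s_i(x,y)=c(x,y)+u_i(x)+v_i(y)
\]
is nonnegative on $\X\times\Y$ and vanishes exactly on $M_i$. They exist by strict complementarity, with large values on points outside the task.

Given $S_1,\dots,S_m$, define the slicers $g_{ij}=u_j-u_i$ on $\X$ and $g_{ij}=v_i-v_j$ on $\Y$. With $\max\emptyset=0$, put
\[
\rho(z)=\max\{s_j(e):\ 1\le i,j\le m,\ z\in e\in M_i\},\qquad
\mathcal C=\Big\{(x,y):\max_{j\le m}s_j(x,y)\le\min\{\rho(x),\rho(y)\}\Big\}.
\]

\begin{theorem}\label{thm:drift}
Let $S_0,\dots,S_m$ be exchangeable tasks, any two of which differ by replacing at most $r$ points. Every task contains at most $(1+6m^2r)B$ pairs of $\mathcal C$, and
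\[
\E\,\#(M_0\setminus\mathcal C)\le\frac{4B}{m+1}+2r .
\]
\end{theorem}

The proof, in Appendix~\ref{app:drift}, locates the pairs of $\mathcal C\setminus M_1$ by range queries on the slicers $g_{ij}$, each of which returns at most $3r$ points.

\section{Examples and Sharpness}

Regularity is a mild requirement. It holds in the usual flow matching setting even when the dimension is superpolynomial in $B$.

\begin{proposition}\label{prop:gauss}
Let $c(x,y)=\|x-y\|^2$, and let the sources be i.i.d.\ standard Gaussian in $\R^d$. Draw the targets without replacement from a dataset with norms at most $R$ and pairwise distances at least $1/R$, where $R\ge d$. Then the batch is $K$-regular with probability at least $1-3B^3R^2/K$.
\end{proposition}

\begin{proposition}\label{prop:sharp}
Take $\delta,\eta,K$ as in Theorem~\ref{thm:main} and let $B\to\infty$. In both examples below, the batch is $K$-regular with probability $1-o(1)$.
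\begin{enumerate}
\item For i.i.d.\ uniform points on $[0,1]$ with quadratic cost, a table of size $B^{1+\delta}$ and $\ell$ slicers of width $w$ capture $o(B)$ optimal pairs in expectation whenever $\ell w=o(\sqrt B)$.
\item There is a cost on two finite datasets for which any $B^\delta$ slicers of width $B^{1/2+\delta}$, without a table, capture $o(B)$ optimal pairs in expectation.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:examples}.

\section{Conclusion}

Exact mini-batch OT has transferable structure for every nonnegative cost. On non-degenerate batches, almost everything that a sparse table does not predict is localized by sorting, at nearly the resolution of the one-dimensional problem. This supports the reuse of slicers, and it shows that they must in general be combined with stored neighbors and a search within buckets.

The result is asymptotic, and our $\eta$ is very small. We do not give an efficient procedure for learning the table and slicers of Theorem~\ref{thm:main}, and we do not show that min-STP training finds such slicers. It remains open whether one slicer suffices, whether the factors $B^\delta$ can be made polylogarithmic, and whether uniqueness of the optimum can replace the margin.

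\appendix

\section{Transferability across Mini-batches}\label{app:main}

Throughout, $B$ is large in terms of $\delta$ alone, and logarithms are natural. A \emph{slot} is one of the $2B$ positions in the two lists.

\medskip\noindent\textbf{1. The matching kernel, potentials and couplings.}

Integrals in $dx$ and $dy$ are taken with respect to $B\mu$ and $B\nu$. Let $p(x,y)$ be the probability that $M(S)$ joins the first source slot to the first target slot, given that they hold $x$ and $y$. By exchangeability,
\begin{equation}\label{eq:p}
\E\,\#(M(S)\cap H)=p(H):=\iint_Hp\,dx\,dy,\qquad 0\le p\le1,\quad \int p\,dx\le1,\quad\int p\,dy\le1 ,
\end{equation}
where the inequalities hold almost everywhere.

Put $\gamma=1/(4KB)$. In a regular batch, $M(S)$ remains optimal when the cost of every unmatched pair is lowered by $4\gamma$. Linear programming duality therefore gives potentials with
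\begin{equation}\label{eq:dual}
c(x_i,y_j)+u_i+v_j=0\ \text{ on }M(S),\qquad c(x_i,y_j)+u_i+v_j\ge4\gamma\ \text{ otherwise}.
\end{equation}
Normalizing $\min_iu_i=0$ gives $v_j\in[-K,0]$ and $u_i\in[0,K]$. Among the solutions of \eqref{eq:dual} in this box, take the one of least Euclidean norm. This choice is measurable and commutes with permutations of the slots.

The \emph{labels} $\bar u_i,\bar v_j$ are the potentials rounded down to $\gamma\mathbb Z$. In a batch that is not regular, all labels equal $2K$. The labels lie in $\Lambda=(\gamma\mathbb Z\cap[-K-\gamma,K])\cup\{2K\}$. Set
\[
L=\log\#\Lambda\le2B^\eta,\qquad \alpha=B^{-\delta/10}.
\]
The sum of $2K$ and any label is at least $\gamma$. Together with \eqref{eq:dual}, this gives
\begin{equation}\label{eq:tight}
c(x_i,y_j)+\bar u_i+\bar v_j<\gamma\quad\Longrightarrow\quad M(S)\text{ joins source slot }i\text{ to target slot }j .
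\end{equation}

The next lemma is a form of Marton's inequality \cite{marton}, proved as in \cite{bg}.

\begin{lemma}\label{lem:marton}
Let $\vartheta$ be a function of the batch with at most $e^\kappa$ values. For each value there is a coupling of the law of $S$ with its conditional law given that value, such that the expected number of differing slots, averaged over $\vartheta$, is at most $2\sqrt{B\kappa}$.
\end{lemma}

\begin{proof}
Let $F$ be measurable and $1$-Lipschitz for the Hamming distance, and expose the slots in order. Each martingale increment lies in an interval of length at most $2$. (Without replacement, two choices for a slot are coupled by a transposition.) Hence $\log\E e^{t(F-\E F)}\le Bt^2$.

Conditioning on an event of probability $\pi$ therefore raises the mean of $F$ by at most $2\sqrt{B\log(1/\pi)}$. Kantorovich--Rubinstein duality for a lower semicontinuous metric \cite[Theorem~1.14]{villani} gives a coupling with at most this expected distance. Average over $\vartheta$ using Jensen's inequality.
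\end{proof}

\noindent\textbf{2. Lower envelopes and the table.}

Given functions $a,b$, call a slot a \emph{violator} if $\bar u_i<a(x_i)$, respectively $\bar v_j<b(y_j)$. We abbreviate $c(x,y)+a(x)+b(y)$ to $c+a+b$.

\begin{lemma}\label{lem:env}
There are a function $\theta$ of the batch, $\theta$-measurable random functions $a:\X\to\Lambda$ and $b:\Y\to\Lambda$, and a deterministic set $Z\subseteq\X\cup\Y$ with $|Z|\le8\alpha B\sqrt L$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\E\,|\{c+a+b<\gamma\}|\le18LB/\alpha^6$.
\item For each measurable $A\subseteq\X\setminus Z$ and each $\theta$-measurable random function $a'$,
\[
\E\,\#\{i:x_i\in A,\ \bar u_i<a'(x_i)\}\le2\,\E\,|\{x\in A:a(x)<a'(x)\}|+3\alpha|A| .
\]
The same holds on $\Y$ for $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use pinning \cite{montanari,rt}. The variables $W_i=(x_i,\bar u_i,y_i,\bar v_i)$ are exchangeable. Put $J_m=I(W_{m+1};W_1,\dots,W_m)$, so that
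\[
J_{m+1}-J_m=I(W_{m+1};W_{m+2}\mid W_1,\dots,W_m)\ge0 .
\]
The sum $\sum_{m<B}J_m$ is at most the relative entropy of $(W_i)_{i\le B}$ with respect to any product law. Compare with i.i.d.\ points and independent uniform labels. The labels contribute $2BL$. A list drawn without replacement contributes at most $\log(B^B/B!)\le B$. So the sum is at most $2B(L+1)$, and $J_m\le8L$ for $m\le B/2$. By telescoping, some $m<\alpha^4B$ satisfies
\begin{equation}\label{eq:pin}
I(W_{m+1};W_{m+2}\mid\theta)\le\frac{8L}{\alpha^4B},\qquad\text{where }\theta=(W_1,\dots,W_m).
\end{equation}

Let $F_\theta(\cdot,l)$ be the density of $\Pp(x_{m+1}\in\cdot\,,\ \bar u_{m+1}\le l\mid\theta)$ with respect to $\mu$. It exists because $J_m<\infty$. Let $a(x)$ be the least $l\in\Lambda$ with $F_\theta(x,l)\ge\alpha$, or $2K$ if there is none. Define $b$ in the same way.

(i) Consider the event that $\bar u_{m+1}\le a(x_{m+1})$, that $\bar v_{m+2}\le b(y_{m+2})$, and that $c+a+b<\gamma$ at $(x_{m+1},y_{m+2})$. By \eqref{eq:tight}, its probability $\pi_0$ is at most $1/B$. Let $\pi_1$ be its probability when $W_{m+1}$ and $W_{m+2}$ are made conditionally independent given $\theta$. Where $c+a+b<\gamma$, neither $a$ nor $b$ equals $2K$, so
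\[
\pi_1\ge\alpha^2B^{-2}\,\E\,|\{c+a+b<\gamma\}| .
\]
Relative entropy dominates squared Hellinger distance, so \eqref{eq:pin} gives $(\sqrt{\pi_1}-\sqrt{\pi_0})^2\le8L/(\alpha^4B)$. Thus $\pi_1\le18L/(\alpha^4B)$, which proves (i).

(ii) Let $w_\theta=F_\theta(\cdot,2K)$ be the conditional density of $x_{m+1}$, and let
\[
\Xi=\E\,\#\{i>m:w_\theta(x_i)>2\}\ge2(B-m)\,\E\,\mu\{w_\theta>2\}.
\]
Condition on the points, but not the labels, in the first $m$ slots of both lists. The set $\{w_\theta>2\}$ is then one of at most $e^{2mL}$ fixed sets. Each remaining source has density at most $4/3$ with respect to $\mu$, since $m\le B/4$. The number of remaining sources in a fixed set is sub-Gaussian with variance proxy $B/4$, in both sampling models \cite{hoeffding}. The maximal inequality gives
\[
\Xi\le\tfrac43(B-m)\,\E\,\mu\{w_\theta>2\}+\sqrt{BmL}\le\tfrac23\Xi+\sqrt{BmL}.
\]
Hence $\Xi\le3\alpha^2B\sqrt L$. Let $Z\cap\X$ be the set of $x$ with $\E[w_\theta(x)\one\{w_\theta(x)>2\}]>\alpha$. By Markov's inequality its size is at most $4\alpha B\sqrt L$. Define $Z\cap\Y$ likewise.

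A slot counted in (ii) satisfies one of the following:
\[
i\le m;\qquad i>m,\ \bar u_i<a(x_i);\qquad i>m,\ w_\theta(x_i)>2;\qquad i>m,\ x_i\in\{a<a',\,w_\theta\le2\}.
\]
Each of the first three contributes at most $\alpha|A|$ in expectation. The fourth contributes at most $2\,\E|A\cap\{a<a'\}|$.
\end{proof}

We now define the table:
\begin{equation}\label{eq:table}
\T=\big\{(x,y):\ \Pp\big(c(x,y)+a(x)+b(y)<\gamma\big)>\alpha^3\big\}.
\end{equation}
By Lemma~\ref{lem:env}(i), $|\T|\le18LB/\alpha^9\le B^{1+\delta}$.

\medskip\noindent\textbf{3. Blocks with a large trace.}

In Steps 3 to 5, fix a measurable set of pairs $H$ disjoint from $\T$. A \emph{block} is a pair of measurable sets $A\subseteq\X\setminus Z$ and $V\subseteq\Y\setminus Z$ of positive size $n=|A|+|V|$. Its \emph{kernel} is $h=p\one_{H\cap(A\times V)}$, and its \emph{density} is $n^{-1}\iint h$.

By \eqref{eq:p}, $h$ is a Hilbert--Schmidt operator from $L^2(V)$ to $L^2(A)$. Both $h$ and $h^*$ are contractions in $L^1$ and in $L^2$. For an integer $q\ge2$, put $\tau_q=\tr\big((hh^*)^q\big)$. This trace is an integral of products of kernel values, so it does not increase when the kernel is restricted to a subset of pairs.

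The following argument adapts \cite{abs}.

\begin{lemma}\label{lem:trace}
If $n\ge1$ and $\tau_q\ge t\ge1$, then the block has a sub-block of size at most $8n^{1+2/q}/t$ and density at least $n^{-2/q}/8$.
\end{lemma}

\begin{proof}
For $x\in A$, let $\varphi_1=h(x,\cdot)$, and obtain $\varphi_2,\varphi_3,\dots$ by applying $h$ and $h^*$ alternately. Then $\tau_q=\int_A\|\varphi_q\|_2^2\,dx$. So we can choose $x$ such that $\|\varphi_j\|_1\le1$ for all $j$ and
\[
1\ge\|\varphi_1\|_2\ge\dots\ge\|\varphi_q\|_2\ge\sqrt{t/n}.
\]
Some $j<q$ has $\|\varphi_{j+1}\|_2\ge\omega\|\varphi_j\|_2$, where $\omega=n^{-1/q}$. Normalize these two functions in $L^2$. Call the one on $A$ $\phi$ and the one on $V$ $\psi$. They are nonnegative, their $L^1$ norms are at most $\sqrt{n/t}$, and $\iint h\phi\psi\ge\omega$.

Since $\iint h\max(\phi,\psi)^2\le2$, Cauchy--Schwarz gives $\iint h\min(\phi,\psi)^2\ge\omega^2/2$. Let $n_s$ and $m_s$ be the size and the $h$-mass of the sub-block $(\{\phi^2>s\},\{\psi^2>s\})$. Then
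\[
\int_0^\infty n_s\,ds=2,\qquad\int_0^\infty m_s\,ds\ge\omega^2/2 .
\]
Set $\sqrt{s_0}=\frac14\omega^2\sqrt{t/n}$. We have $\int_0^{s_0}m_s\,ds\le\int\min(\phi^2,s_0)\le\sqrt{s_0}\,\|\phi\|_1\le\omega^2/4$. Hence some $s>s_0$ has $m_s\ge\omega^2n_s/8>0$. For this $s$, Markov's inequality gives $n_s\le2\sqrt{n/t}/\sqrt{s_0}=8n/(t\omega^2)$.
\end{proof}

\noindent\textbf{4. Blocks with a small trace.}

When the trace is small, a few values of $a$ determine envelopes that remain feasible on most of the block. This step uses the method of \cite{brs}.

\begin{lemma}\label{lem:compress}
Let $\alpha\le\beta<1$, and let $k\ge1$ be an integer with $(\tau_qL/k)^{1/(2q)}\le\beta^3$. There are a function $\vartheta$ of the batch with at most $e^{kL}$ values, and $\Lambda$-valued functions $a_\vartheta$ on $A$ and $b_\vartheta$ on $V$, such that:
\begin{enumerate}[label=(\roman*)]
\item the expected number of violators of $(a_\vartheta,b_\vartheta)$ in $A\cup V$ is at most $5\beta n$;
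\item $\E\iint h\,\one\{c+a_\vartheta+b_\vartheta<\gamma\}\le2\beta n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $z_1,z_2,\dots$ independently from $\mu(\cdot\mid A)$, independently of the batch. Averaged over these points, the entropy of $a(z_{m+1})$ given $a(z_1),\dots,a(z_m)$ is nonincreasing in $m$ and lies in $[0,L]$. Its decrements are conditional mutual informations. We can therefore fix $m<k$ and $z_1,\dots,z_m$ such that $\vartheta=(a(z_1),\dots,a(z_m))$ satisfies
\begin{equation}\label{eq:global}
\iint_{A\times A}I\big(a(x);a(x')\mid\vartheta\big)\,dx\,dx'\le n^2L/k .
\end{equation}

Let $a_\vartheta(x)$ be the least $l\in\Lambda$ with $\Pp(a(x)\le l\mid\vartheta)\ge\beta$, and define $b_\vartheta$ likewise. Then $\Pp(a(x)<a_\vartheta(x))\le\beta$ for every $x$, and similarly for $b$. Since $\vartheta$ is a function of $\theta$, Lemma~\ref{lem:env}(ii) bounds the expected number of violators by $(2\beta+3\alpha)n$. This proves (i).

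For (ii), put
\[
\phi=\one\{a\le a_\vartheta\},\qquad\psi=\one\{b\le b_\vartheta\},\qquad h_\vartheta=h\,\one\{c+a_\vartheta+b_\vartheta<\gamma\}.
\]
Wherever $\phi h_\vartheta\psi>0$, we have $c+a+b<\gamma$. As $H$ avoids the table \eqref{eq:table},
\begin{equation}\label{eq:upper}
\E\langle\phi,h_\vartheta\psi\rangle\le\alpha^3n .
\end{equation}
Given $\vartheta$, the means of $\phi$ and $\psi$ are pointwise at least $\beta$. Let $\Gamma$ be the conditional covariance operator of $\phi$ on $L^2(A)$. Splitting $\phi$ into its mean and its fluctuation, and using $\|\psi\|_2\le\sqrt n$, gives
\begin{equation}\label{eq:lower}
\E[\langle\phi,h_\vartheta\psi\rangle\mid\vartheta]\ge\beta^2\iint h_\vartheta-\big(n\tr(\Gamma h_\vartheta h_\vartheta^*)\big)^{1/2}.
\end{equation}
We have $\tr\Gamma\le n$. By \eqref{eq:global} and Pinsker's inequality, $\E\|\Gamma\|_{\rm HS}^2\le n^2L/k$. H\"older's inequality and interpolation for Schatten norms give
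\[
\tr(\Gamma h_\vartheta h_\vartheta^*)\le\|\Gamma\|_{q/(q-1)}\,\tau_q^{1/q}\le n^{1-2/q}\,\|\Gamma\|_{\rm HS}^{2/q}\,\tau_q^{1/q}.
\]
By Jensen's inequality, the last term of \eqref{eq:lower} has expectation at most $n(\tau_qL/k)^{1/(2q)}\le\beta^3n$. With \eqref{eq:upper}, this yields $\beta^2\,\E\iint h_\vartheta\le2\beta^3n$.
\end{proof}

The next lemma is the central step. It shows that a large block with such cheaply described envelopes must contain a much smaller dense block.

\begin{lemma}\label{lem:three}
Suppose a block has density at least $\lambda$, where $0<\lambda\le1/816$, and satisfies the conclusion of Lemma~\ref{lem:compress} with $\beta=\lambda^4$. Put
\[
r=2\sqrt{BkL},\qquad\beta_0=\lambda^3/(144L).
\]
If $r\le\beta n$, there is a sub-block of size at most $80r/\beta_0^2$ and density at least $\beta_0/10$.
\end{lemma}

\begin{proof}
\emph{Three coupled batches.} Draw a batch $S_0$ and, independently of it, three i.i.d.\ copies $\vartheta_1,\vartheta_2,\vartheta_3$ of $\vartheta$. Given these, draw $S_1,S_2,S_3$ independently, with $S_j$ obtained from $S_0$ through the coupling of Lemma~\ref{lem:marton} for the value $\vartheta_j$. Then:
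\begin{itemize}[noitemsep]
\item each $(S_j,\vartheta_j)$ has the law of $(S,\vartheta)$, and the three are i.i.d.\ given $S_0$;
\item $S_j$ is independent of the pair $(\vartheta_l)_{l\ne j}$;
\item the number $d_j$ of slots in which $S_j$ and $S_0$ differ has mean at most $r$.
\end{itemize}
In this proof, subscripts refer to batches. We write $M_j,u_j,v_j$ for the matching and potentials of $S_j$. We write $a_j,b_j$ for the envelopes of $\vartheta_j$, and put $\sigma_j=c+a_j+b_j$.

\emph{Selecting source slots.} A source slot is \emph{active} in $S_j$ if it holds the same point as in $S_0$ and its pair in $M_j$ lies in $H\cap(A\times V)$. The expected number of active slots is at least $\lambda n-r\ge\lambda n/2$. Only slots whose point in $S_0$ lies in $A$ can be active, and there are at most $n$ of these in expectation. By conditional independence and H\"older's inequality, the expected number of slots active in all three batches is at least $\lambda^3n/8$.

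For such a slot, holding $x$, let $e_j=(x,y_j)\in M_j$. We keep the slot if:
\begin{enumerate}[label=(\alph*),noitemsep]
\item each of the slots of $y_1,y_2,y_3$ holds the same point in all three batches;
\item none of the slots of $x,y_1,y_2,y_3$ is a violator of $(a_l,b_l)$ in $S_l$, for any $l$;
\item $\sigma_l(e_j)\ge\gamma$ whenever $l\ne j$.
\end{enumerate}
A changed target slot affects at most three source slots, so (a) discards at most $9r\le9\beta n$ slots in expectation. A violator also affects at most three. In fact we will never use that $y_l$ is a non-violator in $S_l$ itself, so we omit this case from (b). Each violator then affects at most two source slots, and (b) discards at most $30\beta n$. Since $S_j$ is independent of $\vartheta_l$, equation \eqref{eq:p} and Lemma~\ref{lem:compress}(ii) show that (c) discards at most $12\beta n$. As $51\beta\le\lambda^3/16$, at least $\lambda^3n/16$ slots are kept in expectation.

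For a kept slot, put $t_{jl}=\max\{\sigma_j(e_l),\sigma_l(e_j)\}\in[\gamma,5K]$. The construction is symmetric in the three batches, and $[\gamma,5K]$ is covered by at most $3L$ dyadic intervals. Hence there is a deterministic $\rho>0$ such that at least $\beta_0n$ kept slots in expectation satisfy
\begin{equation}\label{eq:good}
\max\{t_{13},t_{23}\}\le t_{12},\qquad\rho\le t_{12}<2\rho .
\end{equation}
Call these slots \emph{good}.

\emph{A slicer whose slabs contain few good slots.} Define
\[
G=a_2-a_1\ \text{ on }A,\qquad G=b_1-b_2\ \text{ on }V .
\]
This function depends only on $(\vartheta_1,\vartheta_2)$. We claim that for each integer $m$,
\begin{equation}\label{eq:slab}
A_m=\{x\in A:m\rho\le G(x)<(m+1)\rho\}\ \text{ contains at most }2(d_1+d_2)\text{ good slots}.
\end{equation}
We may assume that $S_1$ and $S_2$ are regular, since otherwise no slot is good. On the slots where they agree, let $g=u_2-u_1$ for sources and $g=v_1-v_2$ for targets.

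Traverse the cycles of $M_1\cup M_2$, going from sources to targets along $M_1$ and back along $M_2$. By \eqref{eq:dual}, $g$ does not increase along a step between two agreeing slots. Deleting the disagreeing slots leaves at most $d_1+d_2$ paths, together with cycles on which $g$ is constant. A good slot occurs in this traversal as $y_2\to x\to y_1$. The open intervals $(g(y_1),g(y_2))$ of the good slots on one path are disjoint. So every real number lies in at most $d_1+d_2$ of these intervals.

Potentials are at least their labels. By (b) and the tightness of $e_1$ in $S_1$ and of $e_2$ in $S_2$,
\begin{align*}
g(y_1)&=-c(e_1)-u_1(x)-v_2(y_1)\le-c(e_1)-a_1(x)-b_2(y_1)=G(x)-\sigma_2(e_1),\\
g(y_2)&=c(e_2)+u_2(x)+v_1(y_2)\ge c(e_2)+a_2(x)+b_1(y_2)=G(x)+\sigma_1(e_2).
\end{align*}
By (c) and \eqref{eq:good}, the interval of a good slot contains $G(x)$ and has length greater than $\rho$. If $x\in A_m$, it therefore contains $m\rho$ or $(m+1)\rho$. This proves \eqref{eq:slab}.

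\emph{Using the third batch.} Call $m$ \emph{small} if $|A_m|\le n_1:=8r/\beta_0$. At most $n/n_1$ indices are not small. By \eqref{eq:slab}, their slabs contain at most $4rn/n_1=\beta_0n/2$ good slots in expectation.

For a good slot, (c) and \eqref{eq:good} give
\[
|G(x)-G(y_3)|=|\sigma_2(e_3)-\sigma_1(e_3)|<2\rho .
\]
Thus $x\in A_m$ implies $y_3\in V_m:=\{y\in V:(m-2)\rho\le G(y)<(m+3)\rho\}$. The batch $S_3$ is independent of $G$, so \eqref{eq:p} gives
\[
\E\sum_{m\text{ small}}\iint_{A_m\times V_m}h=\E\sum_{m\text{ small}}\#\big(M_3\cap H\cap(A_m\times V_m)\big)\ge\frac{\beta_0n}{2}.
\]
Also $\sum_m(|A_m|+|V_m|)\le5n$. For some realization of $G$ and some small $m$, the block $(A_m,V_m)$ therefore has density at least $\beta_0/10$. Its mass is at most $|A_m|\le n_1$, so its size is at most $10n_1/\beta_0=80r/\beta_0^2$.
\end{proof}

\noindent\textbf{5. Finding one bucket.}

\begin{proposition}\label{prop:bucket}
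Every block of density at least $B^{-2\eta}$ has a sub-block of size at most $B^{1/2+\delta}$ and density at least $B^{-\delta/2}$.
\end{proposition}

\begin{proof}
Consider a block of size $n>B^{1/2+\delta}$ and density at least $\lambda=B^{-\xi}$, where $2\eta\le\xi\le\delta^2/1600$. We show that it has a sub-block with
\begin{equation}\label{eq:step}
\text{size at most }nB^{-\delta/8}\quad\text{and}\quad\text{density at least }B^{-200\xi/\delta}.
\end{equation}
Take $q=\lfloor\delta/(48\xi)\rfloor$, so that $q\ge\delta/(96\xi)\ge2$.

If $\tau_q\ge B^{\delta/4}$, apply Lemma~\ref{lem:trace}. Since $n\le2B$,
\[
8n^{2/q}\le16B^{192\xi/\delta}\le B^{200\xi/\delta}\le B^{\delta/8},
\]
and \eqref{eq:step} follows.

If $\tau_q<B^{\delta/4}$, take $k=\lceil B^\delta\rceil$ and $\beta=\lambda^4\ge\alpha$. Then
\[
(\tau_qL/k)^{1/(2q)}\le B^{-\delta/(4q)}\le B^{-12\xi}=\beta^3,\qquad r=2\sqrt{BkL}\le B^{1/2+\delta/2+\xi}\le\beta n .
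\]
So Lemmas~\ref{lem:compress} and~\ref{lem:three} apply. As $1440L\le B^\xi$, they give a sub-block of density at least $B^{-4\xi}$ and size at most $B^{1/2+\delta/2+9\xi}$. Again \eqref{eq:step} follows.

Start from $\xi=2\eta$ and iterate. After at most $\lceil4/\delta\rceil$ steps the size is at most $B^{1/2+\delta}$. By the choice of $\eta$, the exponent $\xi$ never exceeds $\delta^2/1600<\delta/2$.
\end{proof}

\noindent\textbf{6. Proof of Theorem~\ref{thm:main}.}

Pairs with an endpoint in $Z$ have $p$-mass at most $|Z|\le B^{1-\eta}/2$. Let $H$ initially consist of all other pairs outside $\T$. As long as $p(H)\ge B^{1-\eta}/2$, we construct a new slicer as follows.

Choose disjoint blocks one at a time, until their total size reaches $B^{1-\eta}/4$. Before that point, \eqref{eq:p} shows that the pairs of $H$ with no endpoint in a chosen block have mass at least $B^{1-\eta}/4$. The unchosen points outside $Z$ thus form a block of density at least $B^{-\eta}/8\ge B^{-2\eta}$, and Proposition~\ref{prop:bucket} supplies the next block. Since $p\le1$, the size of a block is at least its density. The selection therefore ends after at most $B^2$ blocks.

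Let the slicer take a separate value on each chosen block, one further value on the remaining sources, and another on the remaining targets. Its width is $B^{1/2+\delta}$. Remove from $H$ all pairs inside its buckets. This lowers $p(H)$ by at least $B^{1-\eta-\delta/2}/4$. Initially $p(H)\le B$, so at most $4B^{\eta+\delta/2}\le B^\delta$ slicers are constructed. When the process stops, the uncaptured pairs have $p$-mass at most $B^{1-\eta}$. This proves part 1.

For part 2 we rearrange the levels without changing the buckets. Order the buckets of each slicer. Before each bucket, insert a level consisting of unused points from the side with smaller cumulative size. Choose it so that this side comes within $1$ of the other without overtaking it. This is possible because atoms have size at most $1$ and the buckets have total size at most $B/2$. Put the leftover points last, in two one-sided levels.

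By Hoeffding's inequality and a union bound, with probability at least $1-1/B$ all cumulative source and target counts at the two ends of all buckets are within $B^{1/2+\delta}/2$ of their means. On this event, the ranks of a source and a target in the same bucket differ by at most $2B^{1/2+\delta}+1\le3B^{1/2+\delta}$. \qed

\section{Explicit Slicers under Small Drift}\label{app:drift}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
\emph{Overlap.} Fix $i,j$ and write $g=g_{ij}$, so that $g(x)-g(y)=s_j(x,y)-s_i(x,y)$. Assign to $e=(x,y)\in M_i$ the interval $(g(y),g(x)]$, of length $s_j(e)$.

For a level $t$, count the sources minus the targets in $\{g\ge t\}$. In $S_i$ this difference equals the number of intervals containing $t$. In $S_j$ it is at most $0$, because $g(x)\le g(y)$ on $M_j$. Replacing one point changes it by at most $1$. Hence each $t$ lies in at most $r$ intervals.

\emph{Size.} A pair with $\max_js_j=0$ belongs to $M_1$. Orient every other pair of $\mathcal C$ from an endpoint $z$ to an endpoint $z'$ with $0<\rho(z)\le\rho(z')$. For each $z'$, fix indices $(i,j)$ attaining $\rho(z')$.

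Fix $z$ and $(i,j)$. Each corresponding $z'$ satisfies $|g_{ij}(z')-g_{ij}(z)|\le\rho(z)$. The value $g_{ij}(z')$ is an end of the interval of the $M_i$-pair containing $z'$, and this interval has length at least $\rho(z)$. It therefore contains one of three points of $g_{ij}(z)+\rho(z)\mathbb Z$, which depend only on $z$ and $(i,j)$. Distinct $z'$ lie on the same side and so belong to distinct pairs of $M_i$. Thus there are at most $3r$ of them. Summing over $(i,j)$ and the $2B$ points of a task gives the size bound.

\emph{Missed pairs.} We use a leave-one-out count, as in Clarkson's sampling lemma \cite{clarkson}. For a point $z$, consider the maximum defining $\rho(z)$, taken over all indices $0\le i,j\le m$. At most two of the $m+1$ tasks have the property that deleting the task lowers this maximum. Every pair of $M_0\setminus\mathcal C$ has an endpoint for which task $0$ has this property. The union of the tasks has at most $2B+mr$ points. By exchangeability,
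\[
\E\,\#(M_0\setminus\mathcal C)\le\frac{2(2B+mr)}{m+1}\le\frac{4B}{m+1}+2r.\qedhere
\]
\end{proof}

\section{Examples and Sharpness}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Each cost has mean at most $2R^2$, so some cost exceeds $K$ with probability at most $2B^2R^2/K$.

For the margin we use the isolation argument of \cite{mvv}. If the margin is below $1/K$, there are $i$ and $j\ne j'$ such that the best matching containing $(x_i,y_j)$ and the best matching containing $(x_i,y_{j'})$ differ in cost by less than $1/K$. Given all points except $x_i$, this difference is $2\langle x_i,y_{j'}-y_j\rangle$ plus a constant. It is Gaussian with standard deviation at least $2/R$, so it lies in $(-1/K,1/K)$ with probability at most $R/K$. Sum over $i,j,j'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The pairs inside the buckets of one slicer of width $w$ form a set of size at most $wB$.

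(1) With probability at least $1-2/B$, all spacings within each list are at least $B^{-3}$. Removing an inversion from a matching then saves at least $2B^{-6}$, so the batch is regular. Matched points have equal ranks. The standard bound on binomial probabilities gives $p(x,y)\le C/\sqrt{Bx(1-x)}$. For any set of pairs $H$ and any $s\in(0,1/2)$,
\[
p(H)\le2sB+C'|H|/\sqrt{Bs}.
\]
This is $o(B)$ for a suitable $s\to0$ whenever $|H|\le B^{1+\delta}+\ell wB=o(B^{3/2})$.

(2) Take two datasets of $N=B^4$ points, sample without replacement, and let the costs be independent and uniform on $[0,1]$. Put $t=(\log B)/B$. We use three facts.
\begin{itemize}[noitemsep]
\item The optimal total cost of a batch has mean at most $3$ \cite{walkup}.
\item The batch fails to be regular with probability at most $2B^2/K$. Indeed, a margin below $1/K$ forces some cost to lie within $1/K$ of a threshold determined by the other costs \cite{mvv}.
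\item With probability $1-o(1)$, the matrix $\one\{c\le t\}-t$ has operator norm at most $C\sqrt N$ \cite[Theorem~4.4.5]{vershynin}.
\end{itemize}
By Markov's inequality, we can fix the costs so that the norm bound holds, the mean optimal cost is at most $12$, and the failure probability is at most $8B^2/K$.

The expected number of optimal pairs with cost above $t$ is then at most $12/t=o(B)$. For any slicer of width $B^{1/2+\delta}$, its buckets $(A,V)$ satisfy $\sum\sqrt{\#A\,\#V}\le N$. By the norm bound, the pairs of cost at most $t$ inside these buckets form a set of size at most
\[
tB^{3/2+\delta}+CB^2/\sqrt N=B^{1/2+\delta}\log B+C .
\]
Since $p\le1$ and $\delta<1/4$, any $B^\delta$ such slicers capture $o(B)$ optimal pairs in expectation.
\end{proof}

\end{document}
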